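# Defending a Static Target Region with Few Slow Defenders: A Power Law for the Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a target-defense game in $\mathbb R^d$, $d\ge2$, between one attacker of unit speed and a pre-deployed team of defenders with speed $\nu<1$ and capture radius $r$. The players have simple motion and full-state information. The target is a compact set with nonempty interior, and the attacker starts at least a fixed positive distance from it. A fence around the target takes order $r^{-(d-1)}$ defenders. We prove that the smallest team that guards the target forever has $r^{-\gamma+o(1)}$ members as $r\to0$, where $\gamma>0$ depends only on $\nu$ and $d$. If $\nu>1/3$, then $\gamma<d-1$, so a sublinear team suffices in the plane. As $\nu\to1$, the exponent tends to zero at a rate between $(1-\nu)^{1/2}$ and $(1-\nu)^{1/5}\log\frac{2}{1-\nu}$. The exact value of $\gamma$ is not determined.

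## I. Introduction

Pursuit-evasion games model conflicts between mobile agents. In a target-defense game, the pursuers protect an asset [2]. When the defender is faster and capture means coincidence, the Apollonius circle decides the outcome [3].

Slower defenders must rely on a capture radius. Hagedorn and Breakwell [4] studied a fast evader passing between two pursuers. Fu and Liu [5] showed that one slow defender can guard a small region forever by circling it. Das, Dorothy, Bell and Shishika [1] treated a point target and examined how a slow defender should divide its speed between blocking and running to the target. They note that the usual alternative, encirclement [6], [7], calls for many defenders. This raises a basic design question: *how many slow defenders does a given target require?*

The standard answers are far apart. In the plane, a fence takes order $1/r$ defenders. Letting them slide along a closed perimeter, as analyzed by Otte and Groß [8], improves the constant. In the other direction, Chernous'ko [9] proved that a faster evader escapes any finite number of point pursuers; see also [10]. The clearance in those constructions decays at least exponentially with the number of pursuers. They therefore yield at best a logarithmic lower bound on the team size.

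The closest earlier work concerns a discrete analogue. Balister, Bollobás, Narayanan and Shaw [11] showed that catching a sufficiently fast robber on the $n\times n$ grid takes $\exp(\Omega(\log n/\log\log n))$ cops. Gillott [12] improved their bounds and obtained a polynomial saving in a related covering game. These papers are the precedents for multiscale bounds of the kind proved here. Our attacker strategy adapts the scheme of [11], and one of our defender strategies uses the relay of [8] as a component.

We obtain three results for the Euclidean game, for targets with nonempty interior and in the limit $r\to0$. First, for every $\nu<1$ the optimal team size follows a power law. Its exponent $\gamma$ is independent of the target and also governs capture by encirclement. Second, for $\nu>1/3$ the best team beats a fence by a power of $r$. Third, $\gamma$ lies between two powers of $1-\nu$ as $\nu\to1$. This last behavior does not occur in the geometry of the grid.

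Section II defines the game. Section III relates guarding to capture and shows that the exponent exists. Section IV constructs two defender strategies and one attacker strategy. Section V combines them into the main theorem, and Section VI compares it with other approaches.

## II. Problem Formulation

The attacker follows a $1$-Lipschitz path $\mathbf x_A(t)$ in $\mathbb R^d$, where $d\ge2$. Each defender follows a $\nu$-Lipschitz path $\mathbf x_i(t)$, where $0<\nu<1$. We write $\varepsilon=1-\nu$. Capture occurs when $\|\mathbf x_A-\mathbf x_i\|\le r$ for some $i$. Defenders may overlap and may cross the target.

The team first chooses its initial positions, called its *formation*. The attacker then chooses its starting point. A team strategy assigns defender paths to each attacker path, and the defenders' motion up to time $t$ may depend only on the attacker's motion up to time $t$. The attacker strategy constructed below keeps a constant velocity on time intervals of fixed length. It can therefore be played against any team strategy.

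Fix a compact target $\mathcal T$ with nonempty interior and a standoff distance $\Delta>0$. A team *guards* $\mathcal T$ if no attacker starting at distance at least $\Delta$ from $\mathcal T$ can reach it before being captured. Our objective is to estimate

$$N(r)=\text{the least size of a team that guards }\mathcal T .$$

We use two auxiliary games. **Except when $N(r)$ is discussed, we take $r=1$.** Let $Q(\rho)=[-\rho,\rho]^d$ and $T=30\sqrt d/\nu$.

- **Encirclement.** $E(\rho)$ is the least size of a team that captures, in finite time, every attacker starting in $Q(\rho)$ before it leaves $Q(20\rho)$.
- **Holding.** $H(\rho)$ is the least size of a team that keeps every attacker starting in $Q(\rho)$ inside $Q(4\rho)$ until time $T\rho$ or capture, whichever comes first.

Shrinking space and time by a common factor preserves speeds and reduces the capture radius needed. Hence $H$ is nondecreasing. A stationary fence on $\partial Q(4\rho)$ gives

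$$1\le H(\rho)\le C_d\,\rho^{d-1}\qquad(\rho\ge1). \tag{1}$$

Here and below, $C_d$ denotes a constant depending only on $d$.

**Remark 1.** Any team strategy can be executed with a time delay $\eta$ if the capture radius is enlarged by $\nu\eta$. The exponent found below therefore does not depend on instantaneous reaction, or on whether the capture ball is open or closed.

## III. Capture Regions

We first show that a team able to delay the attacker can be turned into one that captures it. Such a team can then act as a single defender with a large capture radius.

### A. From Holding to Capture

**Lemma 1.** *Let $c_0=8^d+1$. A team of $c_0H(\rho)$ defenders can capture, in finite time, every attacker starting in $Q(\rho)$ before it leaves $Q(8\rho)$.*

*Proof.* We may assume that a holding team stays in $Q(4\rho)$. Indeed, projecting the defenders onto this cube increases neither their speeds nor their distances to an attacker inside it.

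Use $c_0$ squads of $H(\rho)$ defenders, and put $\rho_k=2^{-k}\rho$. Stage $k$ lasts $T\rho_k$. At its start the attacker is in a cube $\mathbf c_k+Q(\rho_k)$, with $\mathbf c_0=0$, and one squad is in the holding formation for that cube. This squad keeps the attacker in $\mathbf c_k+Q(4\rho_k)$.

Divide the latter cube into $8^d$ cubes of half-side $\rho_{k+1}$. The other squads walk to the holding formations for these cubes. At stage $0$ they start there. At a stage $k\ge1$ they start in

$$\mathbf c_{k-1}+Q(12\rho_k)\subset\mathbf c_k+Q(20\rho_k),$$

and their destinations lie in $\mathbf c_k+Q(6\rho_k)$. The walk takes at most $26\sqrt d\,\rho_k/\nu<T\rho_k$. At the end of the stage, the attacker lies in one of the smaller cubes, and the next stage starts with that cube.

The attacker stays in $Q(4\sum_k\rho_k)=Q(8\rho)$. Once $8\sqrt d\,\rho_k\le1$, it is within distance $1$ of every member of the holding squad. ∎

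### B. Teams of Teams

**Lemma 2.** *For $\rho,\rho'\ge1$ and $c_1=7^dc_0^2$,*

$$7^{-d}H(\rho)\le E(\rho)\le c_0H(\rho),\qquad H(\rho\rho')\le c_1H(\rho)H(\rho'). \tag{2}$$

*Consequently the following limit exists:*

$$\gamma:=\lim_{\rho\to\infty}\frac{\log H(\rho)}{\log\rho}=\inf_{\rho>1}\frac{\log(c_1H(\rho))}{\log\rho}. \tag{3}$$

*Proof.* Lemma 1 gives $E\le c_0H$. Next, divide $Q(7\rho)$ into $7^d$ cubes of half-side $\rho$, and give each an encircling team. The team whose cube contains the starting point captures the attacker inside $Q(26\rho)$. Thus $H(\rho)\le H(7\rho)\le7^dE(\rho)$.

Now scale the team of Lemma 1 by $\rho'$. We obtain $c_0H(\rho)$ virtual defenders with capture radius $\rho'$. Let each carry, by rigid translation, the formation of Lemma 1 for $Q(\rho')$. At the first virtual capture, the corresponding carried team starts its own strategy. It captures the attacker inside $Q(8\rho\rho'+9\rho')\subset Q(20\rho\rho')$. Hence $E(\rho\rho')\le c_0^2H(\rho)H(\rho')$, which proves (2).

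The function $F=c_1H$ is nondecreasing and submultiplicative. For fixed $a>1$, it therefore satisfies $F(\rho)\le F(a)^{\lceil\log\rho/\log a\rceil}$ for all $\rho>1$. This gives (3). ∎

**Lemma 3.** *As $r\to0$, the ratio $N(r)/H(1/r)$ stays between positive constants depending only on $\mathcal T$, $\Delta$, $\nu$ and $d$.*

*Proof.* By (2) and monotonicity, multiplying a large argument of $H$ by a constant changes $H$ by at most a constant factor.

For the upper bound, put $\rho=\Delta/(30\sqrt d)$. Cover the compact set $\Sigma=\{\mathbf x:\operatorname{dist}(\mathbf x,\mathcal T)=\Delta\}$ by finitely many cubes of half-side $\rho$ centered on $\Sigma$. Station an encircling team of size $E(\rho/r)$ at each cube. When the attacker first meets $\Sigma$, activate a team whose cube contains it. The attacker is captured before it gets farther than $20\sqrt d\,\rho<\Delta$ from the center of that cube, so it does not reach $\mathcal T$.

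For the lower bound, assume that $\mathcal T$ contains the ball of radius $a$ about the origin and lies in the ball of radius $b$. Put $\rho=b+\Delta$. Cover $\partial Q(4\rho)$ by finitely many balls of radius $a$ centered on it, and guard the corresponding translates of $\mathcal T$. Each translate is at distance at least $3\rho-b\ge\Delta$ from $Q(\rho)$. An attacker starting in $Q(\rho)$ therefore never leaves $Q(4\rho)$ uncaptured. Thus $H(\rho/r)$ is at most a constant times $N(r)$. ∎

## IV. The Blocking Game

It remains to estimate the holding number. We give two ways for the defenders to block the attacker, followed by a way for the attacker to break through.

### A. Sliding Cages

A thin cage needs two long walls, which costs a factor of two. Sliding the pieces of the walls saves a factor close to $(1+\nu)/(1-\nu)$. If the saving exceeds the cost, the construction can be repeated at every scale.

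The sliding motion is the relay studied in [8]: one piece runs with the attacker while the others run the opposite way. We need it in the following form.

**Lemma 4.** *Let $0<\mu<1$, let $k\ge2$ be an integer, and put $p=(1+\mu)/(1-\mu)$ and $P=(k-1)p+1$. There are $\mu$-Lipschitz maps $s_1,\dots,s_k:\mathbb R\to\mathbb R/P\mathbb Z$ with these properties:*

1. *For every $a$, some $s_i(a)$ is within $1/2$ of $a$ modulo $P$.*
2. *Any two configurations $\{s_i(a)\}$ and $\{s_i(a')\}$ can be matched so that matched points are within $2p$.*

*Proof.* Let $\psi$ be continuous with $\psi(0)=0$, with slope $1/p$ on $[-p/2,p/2]+kp\mathbb Z$ and slope $1$ elsewhere. For $i\in\mathbb Z$, set

$$s_i(a)=a+\psi\big(ip-(1+\mu)a\big).$$

Then $s_{i+k}=s_i+P$, and $s_i'=\pm\mu$ almost everywhere. Some $i$ satisfies $|ip-(1+\mu)a|\le p/2$, which gives the first property.

The $k$ gaps between consecutive points are at most $p$ and sum to $kp-(p-1)$. List the points in $[0,P)$ in increasing order, starting with index $0$. The point with index $j$ is then within $p$ of $jp$. This gives the second property. ∎

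**Theorem 1 (Beating the Fence).** *If $\nu>1/3$, then $\gamma<d-1$.*

*Proof.* Fix $\mu\in(1/3,\nu)$, so that $p>2$ in Lemma 4. Choose $h\in(0,1/2]$ with

$$\frac{2+4h}{p}+4(d-1)h<1. \tag{4}$$

Let $S(\ell)=[-\ell/2,\ell/2]^{d-1}\times[-h\ell/2,h\ell/2]$. A *cage of size $\ell$* is a team under whose strategy no attacker starting in $S(\ell)$ ever leaves $Q(\ell)$ uncaptured. One stationary defender is a cage of size $1/\sqrt d$.

We build a cage of size $\lambda\ell$ from $m$ cages of size $\ell$, with $m<\lambda^{d-1}$. Choose units in which $\ell=1$. Each small cage is carried in formation together with its slab $S(1)$, which we call a *tile*. When the attacker first touches a tile, that cage starts its own strategy.

Take $k$ large, and define $\lambda$ and $Y$ by

$$(2+4h)\lambda+4=(k-1)p+1=P,\qquad Y=h\lambda .$$

We arrange that the attacker cannot reach the boundary of the box $\Omega=[-\lambda/2,\lambda/2]^{d-1}\times[-Y,Y]$ without touching a tile.

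*Placement.* Cover the $2(d-1)$ side faces of $\Omega$ by stationary, suitably rotated tiles centered on them. Each face takes $\lceil\lambda\rceil^{d-2}\lceil2Y\rceil$ tiles.

For the top and bottom faces, put the centers of $k$ unrotated tiles on a track. The track is the boundary of the rectangle $[-\lambda/2-1,\lambda/2+1]\times[-Y,Y]$ in the coordinates $(x_1,x_d)$, and has length $P$. If $d>2$, use $\lceil\lambda\rceil^{d-2}$ parallel tracks with identical motion. Space them so that every point of $\Omega$ is within $1/2$ of some track in each of the other coordinates. The initial formation is any configuration from Lemma 4.

*Motion.* The team starts in *top mode* if the attacker has $x_d\ge0$, and in *bottom mode* otherwise. Top mode ends when $x_d=-Y/2$, and bottom mode ends when $x_d=Y/2$. The other mode then begins.

In top mode, let $a(t)$ be the arc coordinate of the point on the top of the track that has the attacker's $x_1$-coordinate. Define $a(t)$ likewise in bottom mode. Within a mode, $a$ is $1$-Lipschitz.

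At the start of a mode, match the tiles to the points $s_i(a)$ with arc errors at most $2p$. Each tile follows its point $s_i(a(t))$ while reducing its error at rate $\nu-\mu$. Its speed is at most $\nu$. Take $k$ so large that $2p/(\nu-\mu)\le Y/2$.

An attacker starting in $S(\lambda)$ has $|x_d|\le Y/2$. After any mode begins, it needs time at least $Y/2$ to end that mode or to reach the top or bottom face. By then the errors have vanished. It can reach the top only in top mode, and the bottom only in bottom mode. Lemma 4 therefore shows that it touches a tile no later than it reaches $\partial\Omega$.

All tile centers lie in $Q(\lambda/2+1)$. Until capture, the attacker thus remains in $Q(\lambda/2+2)$, which lies in $Q(\lambda)$ when $\lambda\ge4$. We have built a cage of size $\lambda$.

*Counting.* The number of tiles is

$$m=\lceil\lambda\rceil^{d-2}\big(k+2(d-1)\lceil2h\lambda\rceil\big).$$

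As $k\to\infty$, the ratio $m/\lambda^{d-1}$ tends to the left side of (4). Fix $k$ so large that $m<\lambda^{d-1}$.

By induction, $m^j$ defenders form a cage of size $\ell=\lambda^j/\sqrt d$. The cube $Q(\ell)$ is covered by $2^{d-1}\lceil2/h\rceil$ translates of $S(\ell)$ centered in it. The corresponding cages keep the attacker in $Q(2\ell)$. Hence $H(\lambda^j/\sqrt d)=O(m^j)$, and $\gamma\le\log m/\log\lambda<d-1$. ∎

### B. Blocking in Turns

When $\nu$ is close to $1$, the defenders can do much better. A squad retreats at an uneven pace. An attacker that stays near it must imitate this pace, which wastes lateral speed. Meanwhile one defender retreats evenly and recovers the ground it has lost. The defenders take turns doing so.

Fix an integer $n\ge10$, put

$$\beta=\frac1{60\sqrt d\,n},\qquad \kappa=\frac{\beta}{96n},$$

and assume that

$$\varepsilon\le\frac{\kappa^2}{12n}. \tag{5}$$

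For $0\le j\le n$, let

$$\rho_j=2^{j-1},\qquad v_j=(j+1)\beta,\qquad \tau_j=12n\rho_j/\kappa .$$

Write positions as $(x,\mathbf y)\in\mathbb R\times\mathbb R^{d-1}$. A squad of $n$ defenders maintains a moving hyperplane $x=X(t)$, called its *front*, on which all its members start. The *gap* is $q=X-x_A$. The strategy has three rules.

- **Rounds.** A round of level $j\in\{1,\dots,n-1\}$ lasts while $\rho_{j-1}<q<\rho_{j+1}$. When $q$ reaches $\rho_{j\pm1}$, a round of level $j\pm1$ begins. Play stops if $q$ reaches $\rho_0$ or $\rho_n$.
- **Turns.** Level $j$ has a clock that runs only during its own rounds. This clock is divided into turns of length $2\tau_j$, owned by defenders $1,\dots,n$ in cyclic order. The front has velocity $v_j-\kappa$ in the first half of a turn and $v_j+\kappa$ in the second half. The owner of the running turn has $\dot x_i=v_j$. Everyone else has $\dot x_i=\dot X$.
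- **Tracking.** Defender $i$ uses its remaining speed $w_i=\sqrt{\nu^2-\dot x_i^2}$ to move $\mathbf y_i$ toward $\mathbf y_A$.

Formally, tracking means $\dot{\mathbf y}_i\in w_i\operatorname{Sign}(\mathbf y_A-\mathbf y_i)$. Here $\operatorname{Sign}(\mathbf y)=\mathbf y/\|\mathbf y\|$ for $\mathbf y\ne0$, and $\operatorname{Sign}(0)$ is the closed unit ball. This inclusion has a solution, since its right side is bounded, convex-valued and upper semicontinuous in the state [13]. The distance between two solutions cannot increase, so the solution is unique and depends only on the past. Rounds cannot accumulate in finite time, because $|\dot q|\le2$.

Let $f(v)=\sqrt{1-v^2}$ and $\sigma=-f'$. All the retreat velocities lie in $[0,1/2]$. On this interval,

$$\sigma(v)\ge v,\qquad 1\le\sigma'(v)\le2,\qquad \sqrt{\nu^2-v^2}\ge f(v)-3\varepsilon .$$

Define the *lag* $e_i=\|\mathbf y_A-\mathbf y_i\|$. Almost everywhere on $\{e_i>0\}$,

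$$\dot e_i\le f(\dot x_A)-f(\dot x_i)+3\varepsilon . \tag{6}$$

Let $b_j$ be the integral of $f(\dot X)-f(v_j)$ over the elapsed part of the current turn of level $j$, measured on that level's clock. It rises during the first half of the turn and falls during the second. Since $f''\le-1$, its final value is at most $-\kappa^2\tau_j$. Thus its positive part $b_j^+$ vanishes at both ends of the turn. Its negative part $b_j^-$ increases from $0$ to at least $\kappa^2\tau_j$.

The *adjusted lag* is the continuous function

$$z_i=e_i-\sum_{j:\ i\text{ owns the current turn of level }j}b_j^+ .$$

Concavity gives $f(\dot x_A)-f(\dot X)\le\sigma(\dot X)\dot q$. Therefore (6) implies that, during a round of level $j$, almost everywhere on $\{z_i>0\}$,

$$\dot z_i\le\sigma(\dot X)\dot q+3\varepsilon-\mathbf 1_{\{i\text{ owns the running turn}\}}\,\frac{d}{dt}b_j^- . \tag{7}$$

We compare $z_i$ with an allowance that depends on the gap. Put $\sigma_j=\sigma(v_j)$, and define

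$$G_0=\tfrac12,\qquad G_{j+1}=G_j+\tfrac12(\sigma_j+\sigma_{j+1})\rho_j,\qquad \Lambda_j(q)=G_j+\sigma_j(q-\rho_j).$$

We have $G_j\ge\beta\rho_j$ by induction, and $\beta\le\sigma_{j+1}-\sigma_j\le2\beta$. Substitution gives

$$\Lambda_j(\rho_{j\pm1})\le G_{j\pm1}-\beta\rho_j/4 \tag{8}$$

and

$$\Lambda_j(q)\ge G_{j-1}-\beta\rho_{j-1}\ge0\qquad(q\ge\rho_{j-1}). \tag{9}$$

**Lemma 5.** *Suppose that $z_i\le\Lambda_j(q)$ at the start of a round of level $j$. If the round ends with $q=\rho_{j'}$, then $z_i\le G_{j'}=\Lambda_{j'}(\rho_{j'})$ at its end.*

*Proof.* Let $Z=z_i-\Lambda_j(q)$. By (8), it suffices to show that $Z\le\beta\rho_j/4$ at the end of the round.

Suppose $Z$ is positive there, and consider the interval since it last vanished. On this interval $z_i>0$ by (9). Hence $\dot Z$ is bounded by the right side of (7), with $\sigma(\dot X)$ replaced by $\sigma(\dot X)-\sigma_j$.

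On each half-turn, $\sigma(\dot X)-\sigma_j$ is a constant of absolute value at most $2\kappa$. Also, $q$ stays in an interval of length $3\rho_j/2$. Apart from the last term of (7), each turn or partial turn therefore adds at most

$$6\kappa\rho_j+6\varepsilon\tau_j\le12\kappa\rho_j$$

to $Z$, by (5).

Among $n$ consecutive complete turns, one belongs to defender $i$. In that turn the last term of (7) subtracts at least $\kappa^2\tau_j=12n\kappa\rho_j$. Such a block of turns therefore does not increase $Z$. After removing these blocks, at most $n-1$ complete turns and two partial turns remain. Thus

$$Z\le12(n+1)\kappa\rho_j\le\beta\rho_j/4 .\qquad∎$$

**Theorem 2 (Exponential Blocking).** *If $n\ge10$ is an integer and $1-\nu\le10^{-9}/(dn^5)$, then $H(2^{n-4})\le C_d\,n$.*

*Proof.* The hypothesis implies (5). Put $\rho=\rho_{n-3}=2^{n-4}$. We use one active squad for each of the $2d$ signed coordinate directions. Its front starts at distance $2\rho$ from the origin. The initial gap lies in $[\rho,3\rho]$, and the first round has level $n-2$. This round may have length zero.

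Since $G_{n-3}\ge\sigma_{n-4}\rho_{n-4}\ge(n-3)\beta\rho/2$, inequality (9) gives

$$\Lambda_{n-2}(q)\ge\frac{(n-5)\beta\rho}{2}\ge\frac{\rho}{240\sqrt d}.$$

On each initial front, place squads at $C_d$ points, so that every $\mathbf y\in[-\rho,\rho]^{d-1}$ is within $\rho/(240\sqrt d)$ of one of them. Activate the squad nearest to the attacker. The hypothesis of Lemma 5 then holds for every member at the start of the first round. By induction it holds at the start of every round.

Suppose a gap reaches $\rho_0$. There are $n-1$ levels, so some member $i$ of that squad owns no current turn. A completed turn leaves $x_i-X$ unchanged. This defender is therefore on the front, and it has $e_i=z_i\le G_0$. Its distance from the attacker is at most $\rho_0+G_0=1$, so the attacker is captured.

Each front moves at speed at most $2n\beta=1/(30\sqrt d)$, and $T\le60\sqrt d$. Until time $T\rho$, the fronts thus stay within $4\rho$ of the origin. While play continues, all gaps are at least $\rho_0$, so the attacker is in $Q(4\rho)$. Opposite gaps sum to at most $8\rho=\rho_n$, so no gap reaches $\rho_n$. Play can therefore stop before time $T\rho$ only by capture. ∎

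### C. Breaking Through

The attacker keeps the number of nearby defenders small at every scale. As in [11], it dodges a large group once and then stays ahead of it. To handle every $\nu<1$, we use a spiral dodge and charge the resulting delay to the individual defenders. Set

$$W=\frac{50}{\varepsilon},\qquad B=\frac{400}{\varepsilon^2}e^{4/\sqrt\varepsilon}+2,\qquad M=\frac{8(4B+8)}{\varepsilon},$$

and let $\ell_k=M^k$ and $m_k=(4/3)^{k-1}$.

Write $\#(R)$ for the number of defenders currently within distance $R$ of the attacker. A state is *$k$-clear* if $\#(W\ell_j)\le m_{j+1}/2$ for all $0\le j<k$.

**Lemma 6.** *Suppose that the state is $k$-clear and $n:=\#(10\ell_k)\le m_k$. For every unit vector $\mathbf u$, the attacker has a maneuver, called a $k$-step, that avoids capture and ends in a $k$-clear state. Its duration $\tau$ and displacement $\mathbf d$ satisfy*

$$\ell_k\le\tau\le2\ell_k,\qquad \|\mathbf d-\tau\mathbf u\|\le\frac\varepsilon8\,\ell_k\,\frac n{m_k}. \tag{10}$$

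*Proof.* For $k=0$, no defender is within distance $10$, and the attacker moves straight for one time unit.

Assume the lemma for $k$, and consider its hypotheses for $k+1$. Write $\ell=\ell_k$ and $m=m_{k+1}$. For a time $2M\ell$, only the $n\le m$ defenders initially within $10M\ell$ can come within $W\ell$. The others stay farther than $6M\ell$.

The attacker performs consecutive $k$-steps, whose endpoints we call *checkpoints*. Every checkpoint is $k$-clear. Another step is therefore available whenever

$$\#(10\ell)\le3m/4 . \tag{11}$$

*Straight run.* The attacker steps in direction $\mathbf u$ as long as $\#(W\ell)\le m/2$ at the checkpoints. This holds initially. If it still holds at the first checkpoint with elapsed time at least $M\ell$, the maneuver ends there.

*Dodge.* Otherwise, take the first checkpoint at which it fails as the origin of space and time. Let $S$ be the set of defenders then within $W\ell$, so that $|S|>m/2$. Choose $\mathbf v\in\{\mathbf u,-\mathbf u\}$ such that at least half of $S$ satisfies $\langle\mathbf x_i(0),\mathbf v\rangle\le0$. Put $t_*=8W\ell/\varepsilon$.

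Define a unit-speed curve $\Gamma$ as follows. If $\mathbf v=\mathbf u$, let $\Gamma(t)=t\mathbf u$. Otherwise, let $\Gamma(t)=t\mathbf v$ until time $t_*$. The curve then spirals about the origin in a fixed plane, with radial speed $1-\varepsilon/2$, until it meets the ray through $\mathbf u$. It continues outward along that ray.

The angular speed of the spiral is at least $\sqrt{3\varepsilon/4}\,/t$, so the spiral ends by time $t_*e^{4/\sqrt\varepsilon}$. In both cases $\|\Gamma(t)\|\ge(1-\varepsilon/2)t$, and $\dot\Gamma$ has total variation at most $2\pi$.

At a checkpoint $t$, the attacker steps in the direction of the right derivative $\dot\Gamma(t)$. By (10), at each checkpoint,

$$\|\mathbf x_A(t)-\Gamma(t)\|\le\varepsilon t/8+14\ell,$$

and the term $14\ell$ can be omitted when $t\le t_*$. We verify (11) in three ranges.

1. Let $t\le18\ell/\varepsilon$. A defender now within $10\ell$ was within $14\ell+2t\le W\ell$ at the checkpoint preceding time $0$. There were at most $m/2$ such defenders.
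2. Let $18\ell/\varepsilon\le t\le t_*$. The chosen half of $S$ satisfies $\langle\mathbf x_A-\mathbf x_i,\mathbf v\rangle\ge7\varepsilon t/8>10\ell$. This excludes more than $m/4$ defenders.
3. Let $t\ge t_*$. Every member of $S$ is within $W\ell+\nu t$ of the origin. Its distance from the attacker is at least $3\varepsilon t/8-(W+14)\ell>W\ell$. Hence $\#(W\ell)<m/2$.

The dodge ends at the first checkpoint with $t\ge t_*e^{4/\sqrt\varepsilon}$, so it lasts at most $B\ell$. If necessary, the attacker then continues in direction $\mathbf u$ until the total elapsed time is at least $M\ell$. The third case still applies, so the final state is $(k+1)$-clear. The total duration is at most $(M+B+2)\ell\le2M\ell$.

*Error.* A dodge occurs only if $n>m/2$. It therefore contributes at most $2B\ell\le4B\ell n/m$ to the error in (10).

There are at most two straight runs. In each, $\langle\mathbf x_A-\mathbf x_i,\mathbf u\rangle$ increases by at least $7\varepsilon\ell/8$ per step. A given defender is thus within $10\ell$ at no more than $24/\varepsilon$ checkpoints of the run. By (10), the straight runs contribute at most

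$$2\cdot\frac{24}{\varepsilon}\cdot\frac{\varepsilon\ell}{8}\cdot\frac n{m_k}=\frac{8\ell n}{m}.$$

The total error is at most $(4B+8)\ell n/m=(\varepsilon/8)\,\ell_{k+1}\,n/m$. ∎

**Theorem 3 (Attacker Breakthrough).** *There is an absolute constant $C$ such that, for all $\rho\ge1$,*

$$\rho\le\big(2H(\rho)\big)^{C/\sqrt{1-\nu}}.$$

*Proof.* Let $n=H(\rho)$. Take the least $k\ge1$ with $m_k\ge n$, and put $L=\ell_k$. Then $k\le4\log(2n)$, so $L\le(2n)^{4\log M}$. Also, $\log M=O(\varepsilon^{-1/2})$ with an absolute constant.

Suppose that $\rho\ge2nL$. The balls of radius $L$ about the defenders cannot cover an edge of $Q(\rho)$. Let the attacker start at an uncovered point. This state is $k$-clear, and there are at most $m_k$ defenders in total.

The attacker can therefore repeat $k$-steps in one coordinate direction forever. At each checkpoint $t$, it has advanced at least $7t/8$. It leaves $Q(4\rho)$ uncaptured by time $6\rho+2L<T\rho$, a contradiction. Hence $\rho<2nL$, which proves the claim. ∎

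## V. The Scaling Law

We now combine Sections III and IV.

**Theorem 4 (Team Size).** *Let $d\ge2$ and $0<\nu<1$. There is an exponent $\gamma=\gamma_d(\nu)\in(0,d-1]$ with the following properties.*

1. *For every compact target with nonempty interior and every standoff $\Delta>0$,*
$$N(r)=r^{-\gamma+o(1)}\qquad(r\to0).$$
*Moreover, $N(r)$ is within constant factors of the encirclement number $E(1/r)$.*
2. *If $\nu>1/3$, then $\gamma<d-1$.*
3. *For an absolute constant $c>0$,*
$$c\,(1-\nu)^{1/2}\le\gamma\le C_d\,(1-\nu)^{1/5}\log\frac2{1-\nu}.$$

*Proof.* The first statement follows from Lemmas 2 and 3, and (1) gives $\gamma\le d-1$. The second statement is Theorem 1. Theorem 3 gives the lower bound in the third, and in particular $\gamma>0$.

For the upper bound, let $n=\lfloor(10^9d\varepsilon)^{-1/5}\rfloor$. If $n\ge10$, then Theorem 2 and (3) give

$$\gamma\le\frac{\log(c_1C_dn)}{(n-4)\log2},$$

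which has the required form. If $n<10$, then $\varepsilon$ is bounded below in terms of $d$, and the bound follows from $\gamma\le d-1$. ∎

**Remark 2.** Fix any dimension and any $\alpha>0$. There is then a speed $\nu<1$ at which $O(r^{-\alpha})$ defenders guard any fixed target of the kind considered here.

## VI. Comparison

Consider a convex planar target of perimeter $P$, and let $r\to0$.

| Defense | Number of defenders |
|---|---|
| Stationary fence | about $P/(2r)$ |
| Relay on the perimeter, as in [8] | about $\frac{1-\nu}{1+\nu}\cdot P/(2r)$ |
| Optimal team, $\nu>1/3$ | $r^{-\gamma+o(1)}$ with $0<\gamma<1$ |

The last row covers the speed ratios $0.5$ and $0.75$ used in the examples of [1]. At these speeds, the diameters of all the capture disks in an optimal team add up to a vanishing fraction of the perimeter. The comparison is asymptotic, and the constants in our constructions are large.

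The rate at which $\gamma$ vanishes depends on Euclidean geometry. Suppose that planar distances are measured in the $\ell_1$ norm, as on the grid. The spiral in Lemma 6 can then be replaced by a polygon with four legs. Consecutive legs point into a common closed quadrant, and each intermediate leg is $4/\varepsilon$ times as long as all earlier legs together. With norming functionals in place of inner products, the same proof works with $M=(2/\varepsilon)^{O(1)}$. The exponent is then at least $c/\log(2/\varepsilon)$, so the upper bound in part 3 of Theorem 4 fails in that geometry.

## VII. Conclusion

The number of slow defenders needed to guard a compact region with nonempty interior follows a power law in the capture radius. The exponent is positive at every speed ratio below one and is the same for guarding and for encirclement. It is smaller than the exponent of a fence when $\nu>1/3$, and it vanishes polynomially as $\nu\to1$.

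We have not determined the exponent exactly, and we do not claim that the threshold $1/3$ is sharp. Closing the gap between the powers $1/2$ and $1/5$ in Theorem 4 is a natural next step.
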